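# A Short Proof of the Closed-Loop Guarantees of Adaptive Data-Driven Min-Max MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the main theorem of Xie, Berberich and Allgöwer on adaptive data-driven min-max model predictive control (MPC) of linear time-varying (LTV) systems. The system matrices and their variations obey known ellipsoidal bounds, and the state is measured. The theorem states that feasibility of an initial semidefinite program (SDP) implies recursive feasibility, exponential stability and constraint satisfaction. Our proof bounds the online cost from below by evaluating a matrix inequality at one vector, and from above by rescaling the initial solution. It also allows an explicit optimality tolerance. One additional completed square gives the corresponding theorem for bounded process noise, provided that the limiting invariant set lies in the initial ellipsoid.

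**Index Terms:** Data-driven control, min-max MPC, linear time-varying systems, linear matrix inequalities (LMIs).

## I. Introduction

LMI-based min-max MPC goes back to Kothare, Balakrishnan and Morari [5]. At every step, it computes a feedback gain that minimizes a bound on the worst-case cost. Data-driven versions describe the unknown dynamics by quadratic matrix inequalities (QMIs) [6]. They are available for time-invariant systems [2], [3] and for parameter-varying systems [4].

Xie, Berberich and Allgöwer [1] extend this approach to LTV systems. Their main result [1, Theorem 3] gives recursive feasibility, exponential stability and constraint satisfaction. Their proof, the only one known to us, has four stages.

1. The systems consistent with the data are characterized exactly, using a projection lemma for QMIs [4, Lemma 1].
2. Four Schur complements and the S-procedure turn the online LMI into a robust matrix inequality for the closed loop.
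3. The initial controller is analyzed separately, with the help of [2].
4. Feasibility and stability are established by two further arguments.

The noisy case [1, Theorem 5] also relies on a longer matrix computation from [3].

This note shows that neither the exact characterization nor the closed-loop matrix inequality is needed. Let $V$ be the terminal cost, $\ell$ the stage cost and $\gamma_t$ the online cost. Under the assumptions of [1], and up to the solver tolerance, we prove directly that

$$
V(x_{t+1})+\ell(u_t,x_t)\ \le\ \gamma_t\ \le\ V(x_t). \tag{1}
$$

The left inequality is the online LMI evaluated at a vector built from the *actual next state*. The data enter only through one Cauchy–Schwarz inequality. The right inequality comes from *shrinking* the initial solution until $x_t$ lies on the boundary of its ellipsoid. Feasibility and stability then follow from (1) in one induction.

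The scheme, the Lyapunov function $V$ and the use of the initial solution as a backup are due to [1]. Combining a known Lyapunov function with receding-horizon optimization is classical [7], as is allowing suboptimal solutions [8]. Evaluating and rescaling LMIs are standard operations [9]. Our contribution is the choice of vector and candidate that reduces the whole proof to (1).

Section II fixes the setting, and Section III proves the required inequality for the data. Section IV recalls the scheme and proves the main theorem. Section V treats process noise, and Section VI concludes.

**Notations:** We write $(a,b)$ for the column vector obtained by stacking $a$ and $b$, and $\|x\|_P^2=x^\top Px$. The product $Y^\top MY$ is shortened to $[\star]^\top MY$. To *evaluate* an inequality $M\succeq0$ at $v$ means to deduce $v^\top Mv\ge0$, and likewise for the other signs.

## II. Problem Setup

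The plant is

$$
x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{2}
$$

with unknown matrices $A_t,B_t$ and measured state. The stage cost is $\ell(u,x)=\|u\|_R^2+\|x\|_Q^2$, where $R=M_R^\top M_R\succ0$ and $Q=M_Q^\top M_Q\succ0$. The constraint is

$$
\|C_xx_t+C_uu_t\|\le1. \tag{3}
$$

Prior knowledge is given by symmetric matrices $M_j$, $j\in\{p,1,2,\dots\}$, with an upper left block of size $n\times n$ and

$$
M_j=\begin{bmatrix}M_{j,11}&M_{j,12}\\M_{j,12}^\top&M_{j,22}\end{bmatrix},\quad M_{j,22}\prec0,\quad E_j:=M_{j,11}-M_{j,12}M_{j,22}^{-1}M_{j,12}^\top\succ0 .
$$

The following two assumptions are those of [1].

**Assumption 1.** For every $t\ge0$,
$$\begin{bmatrix}I&A_t&B_t\end{bmatrix}M_p\begin{bmatrix}I&A_t&B_t\end{bmatrix}^\top\succeq0 .$$

**Assumption 2.** For $1\le i\le t$, the variation $\Delta_{t,i}=\begin{bmatrix}A_{t-i}-A_t&B_{t-i}-B_t\end{bmatrix}$ obeys
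$$\begin{bmatrix}I&\Delta_{t,i}\end{bmatrix}M_i\begin{bmatrix}I&\Delta_{t,i}\end{bmatrix}^\top\succeq0 .$$

## III. A Data-Driven Inequality from Online Data

Fix $t$ and write $z_k=(x_k,u_k)$. For $1\le i\le t$, the scheme of [1] forms the matrices

$$
D_i=\begin{bmatrix}I&x_{t-i+1}\\0&-z_{t-i}\end{bmatrix},\qquad
N_i=[\star]^\top\begin{bmatrix}E_i&0\\0&(z_{t-i}^\top M_{i,22}^{-1}z_{t-i})^{-1}\end{bmatrix}\begin{bmatrix}I&0\\z_{t-i}^\top M_{i,22}^{-1}M_{i,12}^\top&1\end{bmatrix}.
$$

If $z_{t-i}=0$, this formula is undefined and we put $N_i=0$. For nonnegative multipliers $\tau=(\tau_p,\tau_1,\dots,\tau_t)$ and $v\in\mathbb R^n$, let

$$
\Pi_t(\tau)=\tau_pM_p+\sum_{i=1}^t\tau_iD_iN_iD_i^\top,\qquad \xi_t(v)=(v,\,A_t^\top v,\,B_t^\top v).
$$

The next lemma contains all that we need to know about the data.

**Lemma 1.** Under Assumption 2, every $v\in\mathbb R^n$ satisfies

$$
[\star]^\top N_i\begin{bmatrix}v\\v^\top\Delta_{t,i}z_{t-i}\end{bmatrix}\ge0. \tag{4}
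$$

If Assumption 1 also holds and the data come from (2), then $\xi_t(v)^\top\Pi_t(\tau)\,\xi_t(v)\ge0$.

*Proof.* Drop the indices, assume $z\ne0$, and put $e=\Delta^\top v+M_{22}^{-1}M_{12}^\top v$. The left side of (4) equals

$$
v^\top Ev+\frac{(z^\top e)^2}{z^\top M_{22}^{-1}z}\ \ge\ v^\top Ev+e^\top M_{22}e\ =\ [\star]^\top M\begin{bmatrix}v\\\Delta^\top v\end{bmatrix}\ \ge\ 0 .
$$

The three steps are Cauchy–Schwarz for $-M_{22}\succ0$, expansion of $e$, and Assumption 2.

By (2), $D_i^\top\xi_t(v)$ is the vector in (4), so every data term of $\Pi_t(\tau)$ is nonnegative at $\xi_t(v)$. So is $\tau_pM_p$, by Assumption 1. ∎

**Remark 1.** Inequality (4) is one inclusion of the set identity in [4, Lemma 1]. The opposite inclusion, and the kernel decomposition used there for both, play no role here.

## IV. Adaptive Data-Driven Min-Max MPC Scheme

All SDPs of [1] minimize $\gamma>0$ over a symmetric $H\in\mathbb R^{n\times n}$, a matrix $L\in\mathbb R^{m\times n}$ and the multipliers, subject to constraints of the form

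$$
\begin{bmatrix}1&x_t^\top\\x_t&H\end{bmatrix}\succeq0, \tag{5a}
$$

$$
\begin{bmatrix}\Pi-\begin{bmatrix}W&0\\0&0\end{bmatrix}&\begin{bmatrix}0\\H\\L\end{bmatrix}&0\\[2pt]\begin{bmatrix}0&H&L^\top\end{bmatrix}&-H&\Phi^\top\\0&\Phi&-\gamma I\end{bmatrix}\prec0,\qquad\Phi=\begin{bmatrix}M_RL\\M_QH\end{bmatrix}, \tag{5b}
$$

$$
\begin{bmatrix}H&(C_xH+C_uL)^\top\\C_xH+C_uL&I\end{bmatrix}\succeq0. \tag{5c}
$$

They differ only in the choice of $W$ and $\Pi$. Note that (5b) forces $H\succ0$.

### A. Initial Design from Prior Information

The *initial SDP* [1, (12)] is (5) with $t=0$, $W=H$ and $\Pi=\tau_pM_p$. Let $(\gamma_0,H_0,L_0,\tau_{p,0})$ be the computed solution. Only its feasibility is used in our theorems. Define

$$
P=\gamma_0H_0^{-1},\qquad V(x)=\|x\|_P^2 .
$$

The matrix $P$ is called $P_p^\star$ in [1].

### B. Online Design

The *online SDP* at time $t$ [1, (18)] is (5) with $W=\gamma P^{-1}$ and $\Pi=\Pi_t(\tau)$. Denote its infimum by $\gamma_t^\star$. Since $H_0=\gamma_0P^{-1}$, the initial solution is also feasible for the online SDP at $t=0$.

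**Algorithm 1** (from [1], with a fixed tolerance $\varepsilon\in[0,1)$).

1. At $t=0$, solve the initial SDP and apply $u_0=L_0H_0^{-1}x_0$.
2. At each $t\ge1$, take a feasible point $(\gamma_t,H_t,L_t,\tau)$ of the online SDP with
$$
\gamma_t\le\gamma_t^\star+\varepsilon\|x_t\|_Q^2, \tag{6}
$$
and apply $u_t=L_tH_t^{-1}x_t$. If $x_t=0$, every feasible point gives $u_t=0$, and (6) is waived.

**Remark 2.** The exact minimization in [1] is the case $\varepsilon=0$. Taken literally, it has no solution, because (5b) is strict and $\gamma$ can always be lowered slightly. We cover both usual interpretations.

- One may take $\varepsilon>0$. Step 2 can then be carried out whenever the SDP is feasible.
- One may replace $\prec$ by $\preceq$ in (5b) for all SDPs, keeping $H\succ0$. All lemmas and theorems below then hold with the same proofs, in particular for exact minimizers.

### C. Closed-Loop Guarantees

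We first prove the left half of (1), together with the constraint.

**Lemma 2.** Let Assumptions 1 and 2 hold. If $(\gamma,H,L,\tau)$ is feasible for the online SDP at time $t\ge0$ and $u_t=LH^{-1}x_t$, then (3) holds and

$$
V(x_{t+1})+\ell(u_t,x_t)\ \le\ \gamma\,x_t^\top H^{-1}x_t\ \le\ \gamma. \tag{7}
$$

*Proof.* Put $y=H^{-1}x_t$ and $g=C_xx_t+C_uu_t$. Then $Hy=x_t$, $Ly=u_t$ and $\|\Phi y\|^2=\ell(u_t,x_t)$. Evaluating (5c) at $(y,-g)$ and (5a) at $(1,-y)$ gives

$$
\|g\|^2\le y^\top Hy\le1 .
$$

This proves (3) and the second inequality in (7).

Now put $v=Px_{t+1}$ and evaluate (5b) at $(\xi_t(v),\,\gamma y,\,\Phi y)$. The contribution of $\Pi$ is nonnegative by Lemma 1, so

$$
-v^\top Wv+2\gamma\,v^\top(A_tx_t+B_tu_t)-\gamma^2y^\top Hy+\gamma\,\ell(u_t,x_t)\le0. \tag{8}
$$

The first two terms are $-\gamma V(x_{t+1})$ and $2\gamma V(x_{t+1})$. Dividing by $\gamma$ gives (7). ∎

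The right half of (1) comes together with feasibility.

**Lemma 3.** If $V(x_t)\le\gamma_0$, then the online SDP at time $t$ is feasible and $\gamma_t^\star\le V(x_t)$.

*Proof.* Take any $s\in(0,1]$ with $s\ge V(x_t)/\gamma_0=x_t^\top H_0^{-1}x_t$. Consider

$$
(\gamma,H,L,\tau_p)=s\,(\gamma_0,H_0,L_0,\tau_{p,0}),
$$

with all data multipliers zero.

- Constraint (5a) holds by the Schur complement, since $x_t^\top(sH_0)^{-1}x_t\le1$.
- The matrix in (5b) is $s$ times the initial one.
- The matrix in (5c) is $s$ times the initial one plus $\operatorname{diag}(0,(1-s)I)$.

Hence the point is feasible, with cost $s\gamma_0$. Take the infimum over $s$. ∎

We can now prove [1, Theorem 3].

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the initial SDP be feasible at $x_0$. Then system (2) under Algorithm 1 has the following properties.

(i) The online SDP is feasible for all $t\ge0$.

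(ii) The origin is exponentially stable. With $\rho=\max\{0,\,1-(1-\varepsilon)\lambda_{\min}(Q)/\lambda_{\max}(P)\}<1$,
$$
\|x_t\|^2\le\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}\,\rho^t\,\|x_0\|^2 .
$$

(iii) The constraint (3) holds for all $t\ge0$.

*Proof.* Suppose $V(x_t)\le\gamma_0$, which is true at $t=0$ by (7). The online SDP is then feasible by Lemma 3, and (3) holds by Lemma 2. Moreover,

$$
\gamma_t\,x_t^\top H_t^{-1}x_t\le V(x_t)+\varepsilon\|x_t\|_Q^2. \tag{9}
$$

Indeed, the left side equals $V(x_t)$ if $t=0$ or $x_t=0$. Otherwise it is at most $\gamma_t$, and (6) and Lemma 3 apply. Combining (7) and (9) gives

$$
V(x_{t+1})\le V(x_t)-(1-\varepsilon)\|x_t\|_Q^2\le\rho V(x_t). \tag{10}
$$

In particular, $V(x_{t+1})\le\gamma_0$. Induction yields (i), (iii) and $V(x_t)\le\rho^tV(x_0)$, which implies (ii). ∎

**Remark 3.** In [1], inequality (9) with $\varepsilon=0$ is attributed to optimality, and [2]–[4] argue similarly. The unscaled candidate exhibited in [1] shows only $\gamma_t^\star\le\gamma_0$. The factor $s$ supplies the missing step, and it also makes a separate feasibility argument unnecessary.

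**Remark 4.** As in [1], the stability constants depend on the matrix $P$ fixed at $t=0$. They are locally uniform even if $P$ is recomputed for each initial state, provided that (6) is also imposed on the initial SDP.

To see this, fix one design $(\bar\gamma,\bar P)$ and let $0<\|x_0\|_{\bar P}^2\le\bar\gamma$. The scaling of Lemma 3 shows that the initial SDP is feasible and that $\gamma_0\le\kappa\|x_0\|^2$, where $\kappa=\lambda_{\max}(\bar P+Q)$.

Since $E_p\succ0$, the matrices $[A\ B]$ allowed by Assumption 1 include a spectral-norm ball of some radius $r>0$ around $-M_{p,12}M_{p,22}^{-1}$. Applying (7) at $t=0$ to each of them gives $V\le\gamma_0$ on a ball of radius $r\|x_0\|$. As $V$ is even and convex, the same bound holds on the ball of that radius around the origin. Hence $\lambda_{\max}(P)\le\kappa/r^2$, so $\rho$ is bounded away from $1$. Finally, (10) gives $(1-\varepsilon)\|x_t\|_Q^2\le V(x_t)\le\kappa\rho^t\|x_0\|^2$.

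## V. The Scheme for Noisy Systems

Now let

$$
x_{t+1}=A_tx_t+B_tu_t+\omega_t. \tag{11}
$$

**Assumption 3.** A matrix $G\succ0$ is known such that $\|\omega_t\|_G\le1$ for every $t\ge0$.

Algorithm 2 of [1] fixes $c>\lambda_{\min}(Q)$ and changes the SDPs in two ways. First, $\frac{\gamma}{c}I$ is subtracted from $W$ in both of them. Second, the online SDP uses

$$
\Pi=\tau_pM_p+\sum_{i=1}^tD_iO_iD_i^\top .
$$

The symmetric variables $O_i$ and the multipliers $\lambda_{i,1},\lambda_{i,2}\ge0$ are subject to an LMI. Written as a quadratic form, it requires that, for all $v\in\mathbb R^n$ and $a,b,d\in\mathbb R$,

$$
[\star]^\top O_i\begin{bmatrix}v\\d\end{bmatrix}\ \ge\ \lambda_{i,1}[\star]^\top N_i\begin{bmatrix}v\\a\end{bmatrix}+\lambda_{i,2}\,(v^\top G^{-1}v-b^2). \tag{12}
$$

We run Algorithm 1 with these SDPs and define $\gamma_0$, $P$ and $V$ as before.

Evaluating the initial constraint (5b) at $(\xi_0(v),0,0)$ and using Assumption 1 gives $W=\gamma_0(P^{-1}-c^{-1}I)\succeq0$. Thus $P\preceq cI$, and we may choose the tolerance so that

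$$
0\le\varepsilon\le1-\lambda_{\max}(P)/c. \tag{13}
$$

When (5b) is strict, so is $P\prec cI$, and (13) admits positive values.

The next result contains [1, Theorem 5], with the same constants

$$
\beta=1-\frac{\lambda_{\min}(Q)}{c}\in(0,1),\qquad c_{RPI}=\frac{c^2}{\lambda_{\min}(Q)\lambda_{\min}(G)} .
$$

The hypothesis $V(x_0)\ge c_{RPI}$ used there implies the one below, since $V(x_0)\le\gamma_0$ by (5a).

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that the modified initial SDP is feasible at $x_0$, that $\gamma_0\ge c_{RPI}$, and that $\varepsilon$ satisfies (13). Then the closed loop of (11) has the following properties for all $t\ge0$.

(i) The modified online SDP is feasible.

(ii) $V(x_{t+1})-c_{RPI}\le\beta\,(V(x_t)-c_{RPI})$. Hence the state approaches $\{x:V(x)\le c_{RPI}\}$ exponentially and never leaves this set after entering it.

(iii) The constraint (3) holds.

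*Proof.* In (12), take $a=v^\top\Delta_{t,i}z_{t-i}$, $b=v^\top\omega_{t-i}$ and $d=a+b$. The right side is nonnegative, by (4) and because $b^2\le v^\top G^{-1}v$ by Cauchy–Schwarz. By (11), $(v,d)=D_i^\top\xi_t(v)$. With Assumption 1, we again obtain $\xi_t(v)^\top\Pi\,\xi_t(v)\ge0$.

The three evaluations in Lemma 2 therefore still give (3), $x_t^\top H^{-1}x_t\le1$ and (8). With $v=Px_{t+1}$, the first two terms of (8) now sum to

$$
\gamma\left(V(x_{t+1})+c^{-1}\|v\|^2-2v^\top\omega_t\right)\ \ge\ \gamma\left(V(x_{t+1})-c\|\omega_t\|^2\right).
$$

Lemma 3 holds unchanged, with $O_i=0$ and $\lambda_{i,1}=\lambda_{i,2}=0$. Thus, whenever $V(x_t)\le\gamma_0$, the SDP is feasible, (3) and (9) hold, and

$$
V(x_{t+1})\le V(x_t)-(1-\varepsilon)\|x_t\|_Q^2+c\|\omega_t\|^2\le\beta V(x_t)+(1-\beta)c_{RPI}\le\gamma_0 .
$$

The middle step uses $(1-\varepsilon)\|x\|_Q^2\ge(1-\beta)V(x)$, which follows from (13), and $c\|\omega_t\|^2\le c/\lambda_{\min}(G)=(1-\beta)c_{RPI}$. Induction from $V(x_0)\le\gamma_0$ proves all three claims. ∎

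**Remark 5.** Since $d$ is free in (12), the choice of $a$ and $b$ above shows that $O_i\succeq0$. With the LMI as stated in [1], the data terms therefore cannot lower the optimal cost. Our proof uses (12) only for $d=a+b$. Theorem 2 thus remains valid if (12) is imposed only on this subspace, which is a weaker LMI.

## VI. Conclusion

Under the assumptions of [1], the closed-loop guarantees of adaptive data-driven min-max MPC follow from a two-sided bound on the online cost. One evaluation of the main LMI gives the lower bound, and a rescaled initial solution gives the upper bound. The argument uses only two properties of the data terms: they are nonnegative at the true system, and they can be set to zero. It therefore applies unchanged when old samples are discarded.

## References

[1] Y. Xie, J. Berberich, and F. Allgöwer, "Adaptive data-driven min-max MPC for linear time-varying systems," arXiv:2603.06536, 2026.

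[2] Y. Xie, J. Berberich, and F. Allgöwer, "Data-driven min-max MPC for linear systems," in *Proc. American Control Conference*, pp. 3184–3189, 2024.

[3] Y. Xie, J. Berberich, and F. Allgöwer, "Data-driven min-max MPC for linear systems: Robustness and adaptation," arXiv:2404.19096, 2024.

[4] Y. Xie, J. Berberich, F. Brändle, and F. Allgöwer, "Data-driven min-max MPC for LPV systems with unknown scheduling signal," arXiv:2411.05624, 2024.

[5] M. V. Kothare, V. Balakrishnan, and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, 32(10):1361–1379, 1996.

[6] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," arXiv:2203.12959, 2022.

[7] J. A. Primbs, V. Nevistić, and J. C. Doyle, "A receding horizon generalization of pointwise min-norm controllers," *IEEE Trans. Automatic Control*, 45(5):898–909, 2000.

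[8] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Automatic Control*, 44(3):648–654, 1999.

[9] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
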